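# NONSYMMETRIC RICCATI EQUATIONS AND WIENER-HOPF FACTORIZATION FOR CONTRACTION SEMIGROUPS ON $\ell^1$-SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonsymmetric algebraic Riccati equation in which the coefficient matrix is replaced by an operator $K$ such that $-K$ generates a strongly continuous contraction semigroup on the $\ell^1$-sum of two complex Banach spaces. We prove that the equation, written in a form suitable for unbounded $K$, always has a contractive solution. We also obtain a Wiener-Hopf factorization, as an intertwining relation, whose two factors again give contraction semigroups. No compactness, positivity, spectral gap, or splitting of the domain is needed. For a positive semigroup the solution is the minimal nonnegative one. This extends Guo's existence and factorization theorems from $M$-matrices to all substochastic semigroups on $L^1$. If $\|e^{-tK}\|\le e^{-\epsilon t}$ with $\epsilon>0$, the solution is the only one whose factor gives a bounded semigroup. For ergodic stochastic semigroups with a positive invariant density, we classify its behavior by the sign of the drift. The existence theorem fails on $L^p$ for $1<p<\infty$.

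**Key words.** nonsymmetric Riccati equations, Wiener-Hopf factorization, $M$-matrices, accretive operators, substochastic semigroups, minimal nonnegative solution

**AMS subject classifications.** 15A24, 47A62, 47A68, 47D06, 60J35

## 1. Introduction.

First passage problems for Markov chains and half-space problems in transport theory lead to the Riccati equation and its dual,

$$XCX-XD-AX+B=0,\qquad YBY-YA-DY+C=0. \tag{1.1}$$

Their coefficients are collected in

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad H=JK. \tag{1.2}$$

A real matrix $K$ with nonpositive off-diagonal entries is a *regular $M$-matrix* if $Kv\ge0$ for some $v>0$. Guo proved the next result for nonsingular and for irreducible singular $M$-matrices in [7, Theorems 3.1 and 4.1], and for all regular $M$-matrices in [8, Theorem 2 and Corollary 3].

THEOREM 1.1. *If $K$ is a regular $M$-matrix, then the equations* (1.1) *have minimal nonnegative solutions $S_1$ and $S_2$. The matrices $D-CS_1$ and $A-BS_2$ are regular $M$-matrices, and*

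$$H\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}=\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}\begin{pmatrix}D-CS_1&0\\0&-(A-BS_2)\end{pmatrix}. \tag{1.3}$$

The paper [7] also proves uniqueness in the nonsingular case, and divides the irreducible singular case into three subcases. With $G_1=D-S_2B$ and $G_2=A-S_1C$, the Wiener-Hopf factorization (1.3) is equivalent to

$$TH=\begin{pmatrix}G_1&0\\0&-G_2\end{pmatrix}T,\qquad T=\begin{pmatrix}I&-S_2\\-S_1&I\end{pmatrix}, \tag{1.4}$$

since each of the two identities says that $S_1$ and $S_2$ solve (1.1).

The factorization was discovered for finite Markov chains by Barlow, Rogers, and Williams [3]. The matrix theory has been extended to a class of complex matrices [12] and to stable matrices that are cross-positive on a cone [15].

Several kinds of results are available in infinite dimensions. First passage methods give factorizations for classes of Markov processes [13, 16], and there are general probabilistic identities for Markov additive processes [9]. Bielecki, Cheng, Cialenco, and Gong [4] proved existence and uniqueness for finite time-inhomogeneous chains with bounded continuous rates. Abstract kinetic theory treats related boundary value problems under structural assumptions such as self-adjointness or compactness [6]. In Hilbert space, Shkalikov's extension [14] of the Pontryagin-Krein-Langer-Azizov theorem gives an invariant graph of a contraction. It assumes, among other things, that the domain splits into two components and that one off-diagonal block is relatively compact.

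We show that no such assumptions are needed when the two components are joined by the $\ell^1$-norm. Let $E_1$ and $E_2$ be complex Banach spaces, regarded as subspaces of

$$E=E_1\oplus E_2,\qquad \|f\|=\|f_1\|+\|f_2\|. \tag{1.5}$$

Let $P_1,P_2$ be the coordinate projections, and put $J=P_1-P_2$ and $H=JK$. An operator $K$ is *m-accretive* if $-K$ generates a strongly continuous semigroup $e^{-tK}$ of contractions. Unless stated otherwise, $K$ is an arbitrary m-accretive operator on $E$. The main example is $E=L^1(\Omega)$ and $E_i=L^1(\Omega_i)$, where $\Omega_1,\Omega_2$ is a measurable partition of $\Omega$.

Since $J$ need not preserve $\operatorname{dom}K$, the blocks in (1.2) need not exist. We therefore use the second row of (1.4) as the equation. A *solution* is a pair $(X,G)$ such that $X:E_1\to E_2$ is bounded, $-G$ generates a strongly continuous semigroup on $E_2$, and

$$g_2-Xg_1\in\operatorname{dom}G,\qquad G(g_2-Xg_1)=(X,I)Kg\qquad(g\in\operatorname{dom}K). \tag{1.6}$$

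Here $(X,I)f=Xf_1+f_2$. For bounded $K$, condition (1.6) says exactly that $G=A-XC$ and that $X$ solves the first equation in (1.1). The *dual equation* is obtained by interchanging $E_1$ and $E_2$.

We speak of the *positive case* when $E_1$ and $E_2$ are ordered by closed convex cones and $e^{-tK}$ preserves the product cone. A solution is then *nonnegative* if $X\ge0$ and $e^{-yG}\ge0$ for all $y\ge0$. For $M$-matrices the second condition follows from the first.

Our main result, Theorem 4.1, states that every m-accretive operator on (1.5) has a factorization (1.4) with contractions $S_1,S_2$ and m-accretive $G_1,G_2$. Its adjoint has the form (1.3). In the positive case the solutions are minimal (Theorem 5.1), and Theorem 1.1 follows as a finite-dimensional special case. Theorems 4.3 and 5.3 give counterparts of the uniqueness theorem and the three singular cases of [7], under corresponding additional hypotheses. Section 6 shows that two conclusions of the matrix theory are lost for operators, and that $\ell^1$ cannot be replaced by $\ell^p$ with $1<p<\infty$.

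For a sufficiently regular Markov process, the probabilistic work cited above already suggests what the factors should be. We know of no earlier theorem covering all contraction semigroups on (1.5), where there is in general no process to work with.

The main step is to solve $Ju'+Ku=F$ on a half-line with $u_1(0)$ prescribed. We introduce the boundary by a large absorbing potential, as in the theory of absorption semigroups [1]. Lemma 2.3 bounds the total variation of the solution along increasing potentials. It replaces the monotone convergence used in [7], and it also produces boundary values in the norm of $E$. Our flux inequality and boundary test are modeled on the entropy inequalities of Kruzhkov [11] and of Bardos, le Roux, and Nédélec [2]. The series in Corollary 3.3 is in the spirit of Kato's construction of minimal semigroups [10].

An operator $N$ is *accretive* if $\|(N+\theta)g\|\ge\theta\|g\|$ for all $\theta>0$ and $g\in\operatorname{dom}N$. We need three standard facts [5, II.3.15, III.2.7, III.5.8].

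THEOREM 1.2.

(1) *If $N$ is densely defined and accretive, and $N+\theta$ has dense range for some $\theta>0$, then the closure of $N$ is m-accretive.*

(2) *The sum of an m-accretive operator and a bounded accretive operator is m-accretive.*

(3) *If $N_1$, $N_2$, and the closure $N$ of $N_1+N_2$ are m-accretive, then $(e^{-tN_1/k}e^{-tN_2/k})^k\to e^{-tN}$ strongly.*

## 2. Estimates on the whole line.

Let $\mathcal I$ be $\mathbb R$ or $\mathbb R_+=[0,\infty)$. We write $\|\cdot\|_1$ for the norm of the Bochner space $L^1(\mathcal I;E)$, and put

$$\mathcal D(\mathcal I)=W^{1,1}(\mathcal I;E)\cap L^1(\mathcal I;\operatorname{dom}K),\qquad Lu=Ju'+Ku,$$

where $\operatorname{dom}K$ has the graph norm. Functions in $\mathcal D(\mathcal I)$ are continuous, are indefinite integrals of their derivatives, and vanish at infinity. The *flux* of $f\in E$ is

$$q(f)=\|f_1\|-\|f_2\|.$$

A *potential* is a bounded measurable scalar function $V\ge0$.

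LEMMA 2.1. *For every $u\in\mathcal D(\mathcal I)$ and every potential $V$,*

$$\frac{d}{dy}q(u(y))+V(y)\|u(y)\|\le\|((L+V)u)(y)\|\quad\text{a.e.} \tag{2.1}$$

*Proof.* The functions $\|u_i(\cdot)\|$ are absolutely continuous. For almost every $y$, these functions and $u$ are differentiable at $y$, and $u(y)\in\operatorname{dom}K$. Fix such a $y$. Choose $\varphi_i\in E_i^*$ with $\|\varphi_i\|\le1$ and $\varphi_i(u_i(y))=\|u_i(y)\|$.

By (1.5), the functional $\varphi(f)=\varphi_1(f_1)+\varphi_2(f_2)$ has norm at most one, and $\varphi(u(y))=\|u(y)\|$. Hence $\operatorname{Re}\varphi(e^{-tK}u(y))$ is largest at $t=0$, which gives $\operatorname{Re}\varphi(Ku(y))\ge0$.

The nonnegative function $\|u_i(\cdot)\|-\operatorname{Re}\varphi_i(u_i(\cdot))$ vanishes at $y$, so its derivative vanishes there. Thus $\operatorname{Re}\varphi(Ju'(y))$ is the derivative of $q(u)$ at $y$. Applying $\operatorname{Re}\varphi$ to $((L+V)u)(y)$ gives (2.1). □

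Integrate (2.1) over $\mathbb R$. Also integrate it over $(-\infty,y)$ and average over $0<y<\eta$. For $u\in\mathcal D(\mathbb R)$ we obtain

$$\int_{\mathbb R}V\|u\|\,dy\le\|(L+V)u\|_1, \tag{2.2}$$

$$\frac1\eta\int_0^\eta q(u)\,dy\le\int_{-\infty}^\eta\|(L+V)u\|\,dy. \tag{2.3}$$

LEMMA 2.2. *For $\theta>0$, the space $(L+\theta)\mathcal D(\mathbb R)$ is dense in $L^1(\mathbb R;E)$. The closure $\bar L$ of $L$ is m-accretive. For every potential $V\ge\theta$, the inverse $R_V=(\bar L+V)^{-1}$ exists and has norm at most $1/\theta$. In the positive case, $R_V\ge0$.*

*Proof.* The operator $L$ is densely defined, and it is accretive by (2.2). For real $\xi$, the operator $i\xi J$ generates a group of isometries, so $K+i\xi J$ is m-accretive. Therefore $(K+\theta+i\xi J)^{-1}:E\to\operatorname{dom}K$ exists and depends smoothly on $\xi$.

Let $f\in E$, and let $\phi$ be a scalar function with Fourier transform $\hat\phi\in C_c^\infty(\mathbb R)$. Then

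$$u(y)=\frac1{2\pi}\int e^{i\xi y}\hat\phi(\xi)(K+\theta+i\xi J)^{-1}f\,d\xi$$

is a Schwartz function with values in $\operatorname{dom}K$, and $(L+\theta)u=\phi f$. The functions $\phi f$ span a dense subspace. By Theorem 1.2, the operators $\bar L$ and $\bar L+V-\theta$ are m-accretive.

The semigroup of $J\,d/dy$ translates the two components in opposite directions, so it is isometric and positive. In the positive case, two applications of Theorem 1.2(3) give $e^{-t(\bar L+V)}\ge0$. Integration in $t$ gives $R_V\ge0$. □

By continuity, (2.2) and (2.3) hold on $\operatorname{dom}\bar L$. The next lemma does not use any order on $E$.

LEMMA 2.3. *Let $0<\theta\le V_0\le V_1\le\dots\le V_k$ be potentials. For $F\in L^1(\mathbb R;E)$,*

$$\sum_{j=0}^{k-1}\|R_{V_j}F-R_{V_{j+1}}F\|_1\le\frac{\|F\|_1}{\theta}. \tag{2.4}$$

*Proof.* Put $d_j=R_{V_j}F-R_{V_{j+1}}F$ for $j<k$, and $d_k=R_{V_k}F$. Then $(\bar L+V_k)d_k=F$ and

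$$(\bar L+V_j)d_j=(V_{j+1}-V_j)R_{V_{j+1}}F=(V_{j+1}-V_j)\sum_{i>j}d_i\qquad(j<k).$$

Apply (2.2) to these $k+1$ equations and add. The result is

$$\sum_{j=0}^k\int V_j\|d_j\|\le\|F\|_1+\sum_{j<i}\int(V_{j+1}-V_j)\|d_i\|=\|F\|_1+\sum_{i=0}^k\int(V_i-V_0)\|d_i\|.$$

After cancellation we have $\sum_j\int V_0\|d_j\|\le\|F\|_1$, which implies (2.4). □

## 3. A boundary value problem on the half-line.

Functions on $\mathbb R_+$ are extended by zero when necessary. We use the translations and averages

$$(\tau_sF)(y)=F(y-s),\qquad (M_\eta F)(y)=\frac1\eta\int_y^{y+\eta}F(t)\,dt.$$

Fix $\theta>0$, and let $V_{n,a}=\theta+n\mathbf 1_{(-\infty,a)}$ for $n=1,2,\dots$ and $a\in\mathbb R$. By Lemma 2.3, the limit

$$R^aF=\lim_{n\to\infty}R_{V_{n,a}}F$$

exists in $L^1(\mathbb R;E)$. We have $\|R^a\|\le1/\theta$ and $\tau_sR^a=R^{a+s}\tau_s$. The potentials $V_{n,a}$ also increase with $a$. Applying (2.4) for fixed $n$ and letting $n\to\infty$, we get

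$$\sum_j\|(R^{a_{j+1}}-R^{a_j})F\|_1\le\|F\|_1/\theta\qquad(a_0<a_1<\dots<a_k). \tag{3.1}$$

LEMMA 3.1. *Let $F=\psi*F_0$, where $F_0\in L^1(\mathbb R_+;E)$ and $\psi\in C_c^\infty(0,\infty)$, and let $u=R^0F$. Then $u(y)$ converges in norm to some $\sigma\in E$ as $y\downarrow0$ outside a null set. Moreover, $\sigma_1=0$.*

*Proof.* For $h>0$, translation invariance and (3.1) give

$$\int_{\mathbb R}\|(R^h-R^0)\tau_sF_0\|_1\,ds=\int_0^h\sum_{j\in\mathbb Z}\|(R^{s+(j+1)h}-R^{s+jh})F_0\|_1\,ds\le\frac h\theta\|F_0\|_1.$$

Since $F=\int\psi(s)\tau_sF_0\,ds$, it follows that $\|(R^h-R^0)F\|_1\le h\|\psi\|_\infty\|F_0\|_1/\theta$. Now

$$\tau_hu-u=R^h(\tau_hF-F)+(R^h-R^0)F,$$

and $F\in W^{1,1}(\mathbb R;E)$. Hence $\|\tau_hu-u\|_1\le ch$, with $c$ independent of $h$.

The derivative of $M_\eta u$ is $(\tau_{-\eta}u-u)/\eta$, so $M_\eta u$ has total variation at most $c$. At every Lebesgue point of $u$ we have $M_\eta u\to u$. The restriction of $u$ to its Lebesgue points therefore has total variation at most $c$. Since $E$ is complete, the limit $\sigma$ exists.

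To identify $\sigma_1$, let $u^{(n)}=R_{V_{n,0}}F$ and $g\in\operatorname{dom}K$. Let $\beta_n(y)$ equal $e^{ny}$ for $y\le0$, equal $1$ on $[0,1]$, and equal $e^{1-y}$ for $y\ge1$. Then $\beta_ng\in\mathcal D(\mathbb R)$ and

$$(L+V_{n,0})(\beta_ng)=\begin{cases}e^{ny}\bigl(2nP_1g+(K+\theta)g\bigr),&y<0,\\(K+\theta)g,&0<y<1.\end{cases}$$

Apply (2.3) to $u^{(n)}-\beta_ng$, with $V=V_{n,0}$ and $\eta<1$. Since $F$ vanishes for $y<0$,

$$\frac1\eta\int_0^\eta q(u^{(n)}-g)\,dy\le\int_0^\eta\|F\|\,dy+2\|g_1\|+\Bigl(\frac1n+\eta\Bigr)\|(K+\theta)g\|.$$

Letting first $n\to\infty$ and then $\eta\to0$ gives $q(\sigma-g)\le2\|g_1\|$. By density this holds for all $g\in E$. The choice $g=P_2\sigma$ gives $\|\sigma_1\|\le0$. □

The data of the half-line problem belong to

$$Z=L^1(\mathbb R_+;E)\oplus E_1,\qquad\|(F,f)\|=\|F\|_1+\|f\|.$$

For $\theta\ge0$ and $u\in\mathcal D(\mathbb R_+)$, put $\Lambda_\theta u=((L+\theta)u,u_1(0))\in Z$. Integration of (2.1) over $\mathbb R_+$ gives

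$$\|u_2(0)\|+\theta\|u\|_1\le\|\Lambda_\theta u\|. \tag{3.2}$$

THEOREM 3.2. *For $\theta>0$, the range of $\Lambda_\theta$ is dense in $Z$. There are unique bounded operators $\Phi_\theta:Z\to E_2$ and $\Gamma_\theta:Z\to Z$ such that*

$$\Phi_\theta\Lambda_\theta u=u_2(0),\qquad\Gamma_\theta\Lambda_\theta u=(\theta u,0)\qquad(u\in\mathcal D(\mathbb R_+)).$$

*They satisfy*

$$\|\Phi_\theta x\|+\|\Gamma_\theta x\|\le\|x\|\qquad(x\in Z). \tag{3.3}$$

*In the positive case, $F\ge0$ implies $\Phi_\theta(F,0)\ge0$ and $\Gamma_\theta(F,0)=(\tilde F,0)$ with $\tilde F\ge0$.*

*Proof.* For $w\in\mathcal D(\mathbb R)$ we have $M_\eta w\in L^1(\mathbb R;\operatorname{dom}K)$ and

$$KM_\eta w=M_\eta Lw-J(\tau_{-\eta}w-w)/\eta.$$

The pointwise action of $K$ is a closed operator on $L^1(\mathcal I;E)$. Hence this statement extends to $w\in\operatorname{dom}\bar L$.

Take $F$, $u$, $u^{(n)}$, and $\sigma$ as in Lemma 3.1 and its proof. Since $M_\eta$ averages to the right, on $\mathbb R_+$ we have

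$$(K+\theta)M_\eta u^{(n)}=M_\eta F-J(\tau_{-\eta}u^{(n)}-u^{(n)})/\eta.$$

Let $n\to\infty$ and use closedness again. We find that the restriction of $M_\eta u$ to $\mathbb R_+$ belongs to $\mathcal D(\mathbb R_+)$ and satisfies $(L+\theta)M_\eta u=M_\eta F$. As $\eta\to0$, we have $M_\eta F\to F$ and $(M_\eta u)(0)\to\sigma$. Since $\sigma_1=0$,

$$\Lambda_\theta M_\eta u\to(F,0). \tag{3.4}$$

These functions $F$ are dense in $L^1(\mathbb R_+;E)$, so the closure of the range contains every $(F,0)$. For $g\in\operatorname{dom}K$, the second component of $\Lambda_\theta(e^{-y}g)$ is $g_1$, and these vectors are dense in $E_1$. Thus the range is dense in $Z$. The existence and uniqueness of $\Phi_\theta,\Gamma_\theta$, and the bound (3.3), now follow from (3.2).

In the positive case, take $F_0\ge0$ and $\psi\ge0$. Then $u\ge0$ by Lemma 2.2. By (3.4), $\Phi_\theta(F,0)=\sigma_2\ge0$ and $\Gamma_\theta(F,0)=(\theta u|_{\mathbb R_+},0)$. Every nonnegative $F$ is a limit of such convolutions. □

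We can now remove the parameter $\theta$.

COROLLARY 3.3. *As $\epsilon\downarrow0$, the operators $\Phi_\epsilon$ converge strongly to a contraction $\Phi_0$. We have $\Phi_0\Lambda_0u=u_2(0)$ for $u\in\mathcal D(\mathbb R_+)$, and*

$$\Phi_0x=\sum_{k=0}^\infty\Phi_\theta\Gamma_\theta^kx\qquad(\theta>0,\ x\in Z). \tag{3.5}$$

*Proof.* Iteration of (3.3) gives

$$\sum_{k<N}\|\Phi_\theta\Gamma_\theta^kx\|+\|\Gamma_\theta^Nx\|\le\|x\|. \tag{3.6}$$

For $0<\epsilon<\theta$ we have $\Lambda_\theta u=\Lambda_\epsilon u+((\theta-\epsilon)u,0)$. Hence $\Phi_\epsilon=\Phi_\theta+(1-\epsilon/\theta)\Phi_\epsilon\Gamma_\theta$ on the range of $\Lambda_\theta$, and so on all of $Z$. It follows that

$$\Phi_\epsilon x=\sum_{k=0}^\infty(1-\epsilon/\theta)^k\Phi_\theta\Gamma_\theta^kx.$$

By (3.6) and dominated convergence, this tends to the sum in (3.5). Finally, let $\epsilon\to0$ in $\Phi_\epsilon\Lambda_\epsilon u=u_2(0)$. □

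## 4. Wiener-Hopf factorization for m-accretive operators.

The operator $\Phi_0$ contains both the solution of the Riccati equation and the corresponding factor.

THEOREM 4.1. *Let $K$ be m-accretive on the $\ell^1$-sum* (1.5). *Then* (1.6) *has a solution $(S_1,G_2)$, and the dual equation has a solution $(S_2,G_1)$, such that $S_1,S_2$ are contractions and $G_1,G_2$ are m-accretive. Thus the operator $T$ in* (1.4) *maps $\operatorname{dom}K$ into $\operatorname{dom}G_1\oplus\operatorname{dom}G_2$, and*

$$\begin{pmatrix}I&-S_2\\-S_1&I\end{pmatrix}Hg=\begin{pmatrix}G_1&0\\0&-G_2\end{pmatrix}\begin{pmatrix}I&-S_2\\-S_1&I\end{pmatrix}g\qquad(g\in\operatorname{dom}K). \tag{4.1}$$

*The pair $(S_1,G_2)$ is determined by*

$$\Phi_0(F,f)=S_1f+\int_0^\infty e^{-yG_2}(S_1,I)F(y)\,dy, \tag{4.2}$$

*and $(S_2,G_1)$ is determined in the same way after interchanging $E_1$ and $E_2$.*

*Proof.* We first show that, for $\epsilon\ge0$, $y\ge0$, and $f\in E$, the limit

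$$W_\epsilon(y)f=\lim_{\eta\downarrow0}\Phi_\epsilon\bigl(\eta^{-1}\mathbf 1_{(y,y+\eta)}f,\,0\bigr) \tag{4.3}$$

exists. Let $u\in\mathcal D(\mathbb R_+)$ and $\kappa_\eta(t)=\min(t/\eta,1)$ for $t\ge0$. The function $\tau_y(\kappa_\eta u)$ belongs to $\mathcal D(\mathbb R_+)$ and vanishes at $0$. Applying $\Phi_\epsilon\Lambda_\epsilon$ to it gives

$$\Phi_\epsilon\Bigl(\tau_y\bigl[\eta^{-1}\mathbf 1_{(0,\eta)}Ju+\kappa_\eta(L+\epsilon)u\bigr],\,0\Bigr)=0.$$

Since $u$ is continuous, the limit (4.3) exists for $f=Ju(0)$, and

$$W_\epsilon(y)Ju(0)=-\Phi_\epsilon\bigl(\tau_y(L+\epsilon)u,\,0\bigr). \tag{4.4}$$

The functions $u(t)=e^{-t}g$ with $g\in\operatorname{dom}K$ give a dense set of vectors $Ju(0)$. The maps under the limit in (4.3) are contractions in $f$. Hence the limit exists for every $f$ and defines a contraction $W_\epsilon(y):E\to E_2$. By (4.4) and the same density argument, $W_\epsilon(y)$ is strongly continuous in $y$, and $W_\epsilon(y)\to W_0(y)$ strongly as $\epsilon\downarrow0$.

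Write $W=W_0$. Integrating (4.3) over $a<y<b$, with dominated convergence, gives

$$\Phi_0(F,0)=\int_0^\infty W(y)F(y)\,dy \tag{4.5}$$

for $F=\mathbf 1_{(a,b)}f$. By linearity and density, (4.5) holds for all $F\in L^1(\mathbb R_+;E)$.

Define the contraction $S_1$ by $S_1f=\Phi_0(0,f)$ for $f\in E_1$. For $y=\epsilon=0$, equation (4.4) and Corollary 3.3 give $W(0)Ju(0)=S_1u_1(0)-u_2(0)$. Therefore $W(0)=(S_1,I)$.

Next let $U_\epsilon(y)$ be the restriction of $W_\epsilon(y)$ to $E_2$. Equation (4.4) says that

$$U_\epsilon(y)\Phi_\epsilon(F,f)=W_\epsilon(y)f+\Phi_\epsilon(\tau_yF,0)$$

whenever $(F,f)=\Lambda_\epsilon u$. For $\epsilon>0$, Theorem 3.2 extends this identity to all $(F,f)\in Z$. Take $f=0$ and $F=\eta^{-1}\mathbf 1_{(t,t+\eta)}h$ with $h\in E$, and let $\eta\to0$. We obtain

$$U_\epsilon(y)W_\epsilon(t)=W_\epsilon(y+t)\qquad(y,t\ge0).$$

By strong convergence, this also holds for $\epsilon=0$. Since $U_0(0)=I$, the family $U_0$ is a strongly continuous contraction semigroup. Write $U_0(y)=e^{-yG_2}$. Then

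$$W(y)=e^{-yG_2}(S_1,I), \tag{4.6}$$

and (4.5) gives (4.2).

Finally, take $u(t)=e^{-t}g$ and $y=\epsilon=0$ in (4.4). By (4.2),

$$g_2-S_1g_1=\int_0^\infty e^{-t}e^{-tG_2}(S_1,I)(K-J)g\,dt=(I+G_2)^{-1}\bigl[(S_1,I)Kg+g_2-S_1g_1\bigr].$$

This is (1.6). Interchanging $E_1$ and $E_2$ gives $(S_2,G_1)$. The two equations are the two rows of (4.1). □

From now on, $S_i$, $G_i$, and $W$ denote the operators just constructed.

*Remark* 4.1. Taking adjoints in (1.6) and in its dual gives

$$JK^*\begin{pmatrix}I&S_1^*\\S_2^*&I\end{pmatrix}=\begin{pmatrix}I&S_1^*\\S_2^*&I\end{pmatrix}\begin{pmatrix}G_1^*&0\\0&-G_2^*\end{pmatrix}\quad\text{on }\operatorname{dom}G_1^*\oplus\operatorname{dom}G_2^*. \tag{4.7}$$

In particular, the left side is defined on this domain. Thus $K^*$ has a factorization of exactly the form (1.3).

To compare $(S_1,G_2)$ with other solutions, let $Z_\omega$, for $\omega\ge0$, be the space of pairs $(F,f)\in Z$ with finite norm $\|e^{\omega y}F\|_1+\|f\|$.

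LEMMA 4.2. *Let $(X,G)$ be a solution with $\|e^{-yG}\|\le Me^{\omega y}$, where $\omega\ge0$. Define*

$$\Psi(F,f)=Xf+\int_0^\infty e^{-yG}(X,I)F(y)\,dy\qquad((F,f)\in Z_\omega).$$

(1) *If $e^{\omega y}u\in\mathcal D(\mathbb R_+)$, then $\Psi\Lambda_0u=u_2(0)$.*

(2) *If $\theta>\omega$, then $\Gamma_\theta Z_\omega\subset Z_\omega$ and*

$$\Psi x=\sum_{k<N}\Phi_\theta\Gamma_\theta^kx+\Psi\Gamma_\theta^Nx\qquad(x\in Z_\omega,\ N\ge1). \tag{4.8}$$

*Proof.* Put $z=u_2-Xu_1$. By (1.6), $Gz-z'=(X,I)Lu$ almost everywhere. For $\lambda>\omega$, the family $e^{-yG}(\lambda+G)^{-1}$ is strongly continuously differentiable. Hence $e^{-yG}(\lambda+G)^{-1}z(y)$ is an indefinite integral of

$$-(\lambda+G)^{-1}e^{-yG}(X,I)(Lu)(y).$$

It tends to zero at infinity because $e^{\omega y}u(y)$ does. Integrating and canceling $(\lambda+G)^{-1}$ proves (1). This argument does not use the particular norm (1.5).

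For (2), note that

$$e^{\omega y}(L+\theta)u=\bigl(L+2\omega P_2+(\theta-\omega)\bigr)(e^{\omega y}u).$$

The operator $K+2\omega P_2$ is m-accretive. Apply Theorem 3.2 and (3.2) to it, with the parameter $\theta-\omega$. For $x\in Z_\omega$ we obtain functions $u^{(k)}$, with $e^{\omega y}u^{(k)}\in\mathcal D(\mathbb R_+)$, such that $\Lambda_\theta u^{(k)}\to x$ in $Z_\omega$ and $(\theta u^{(k)},0)$ converges in $Z_\omega$. The latter limit is $\Gamma_\theta x$, because convergence in $Z_\omega$ implies convergence in $Z$. By (1),

$$\Psi\Lambda_\theta u^{(k)}=u_2^{(k)}(0)+\Psi(\theta u^{(k)},0).$$

In the limit, $\Psi x=\Phi_\theta x+\Psi\Gamma_\theta x$. Iteration gives (4.8). □

The following result corresponds to [7, Theorem 4.2].

THEOREM 4.3. *Assume that $K-\epsilon$ is m-accretive for some $\epsilon>0$. Then $(S_1,G_2)$ is the only solution $(X,G)$ with $\sup_{y\ge0}\|e^{-yG}\|<\infty$, and the analogous statement holds for the dual equation. The operators $G_1-\epsilon$ and $G_2-\epsilon$ are m-accretive. The operator $T$ is injective and has dense range.*

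*Proof.* Applying (3.2) to $K-\epsilon$, with the parameter $\theta+\epsilon$, gives $\|\Gamma_\theta\|\le\theta/(\theta+\epsilon)<1$. If $(X,G)$ is a solution with a bounded semigroup, then (4.8) with $\omega=0$ and (3.5) give $\Psi=\Phi_0$. By (4.2), $X=S_1$ and $G=G_2$.

The operator $K+\epsilon J=(K-\epsilon)+2\epsilon P_1$ is m-accretive. By Theorem 4.1 its Riccati equation has a solution $(X,G')$ with $G'$ m-accretive. Since $(X,I)Jg=-(g_2-Xg_1)$, the pair $(X,G'+\epsilon)$ solves the equation for $K$. Uniqueness gives $G_2-\epsilon=G'$. The dual statements follow by symmetry.

Suppose that $f\in E_1$ and $\|S_1f\|=\|f\|$. By Theorem 3.2 for $K-\epsilon$, there are $u^{(k)}\in\mathcal D(\mathbb R_+)$ with $\Lambda_0u^{(k)}\to(0,f)$. Then $u_2^{(k)}(0)\to S_1f$, and (3.2) for $K-\epsilon$ gives $\|u^{(k)}\|_1\to0$. On the other hand,

$$K\int_0^\infty u^{(k)}dy=Ju^{(k)}(0)+\int_0^\infty Lu^{(k)}dy\to(f,-S_1f).$$

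Since $K$ is closed, $f=0$. Now $Tg=0$ implies $g_1=S_2S_1g_1$, and hence $\|S_1g_1\|=\|g_1\|$. Thus $g_1=0$ and $g_2=S_1g_1=0$, so $T$ is injective.

For $u\in\mathcal D(\mathbb R)$, Corollary 3.3 gives

$$(Tu(0))_2=\Phi_0\bigl((Lu)|_{\mathbb R_+},0\bigr).$$

The dual identity, applied to $y\mapsto u(-y)$, gives $\|(Tu(0))_1\|\le\int_{-\infty}^0\|Lu\|\,dy$. By Lemma 2.2 for $K-\epsilon$, the functions $Lu$ approximate any $F\in L^1(\mathbb R_+;E)$, extended by zero. The closure of the range of $T$ therefore contains all vectors $\Phi_0(F,0)\in E_2$. These are dense in $E_2$, by (4.3) and $W(0)=(S_1,I)$. By symmetry the closure also contains $E_1$. □

## 5. The minimal nonnegative solution.

In the positive case we can compare $(S_1,G_2)$ with every nonnegative solution, whatever the growth of its semigroup.

THEOREM 5.1. *Let $K$ be m-accretive on* (1.5), *and assume the positive case. Then $(S_1,G_2)$ is a nonnegative solution, and every nonnegative solution $(X,G)$ satisfies*

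$$S_1\le X,\qquad e^{-yG_2}\le e^{-yG}\quad(y\ge0).$$

*If $v\in\operatorname{dom}K$, $v\ge0$, and $Kv\ge0$, then $S_1v_1\le v_2$. The corresponding statements hold for $(S_2,G_1)$.*

*Proof.* By Theorem 3.2 and Corollary 3.3, $\Phi_0(F,0)\ge0$ for $F\ge0$. Hence $W(y)\ge0$ by (4.3), and (4.6) shows that $(S_1,G_2)$ is nonnegative.

Let $(X,G)$ be a nonnegative solution, and choose $\theta>\omega$ as in Lemma 4.2. Let $x=(F,0)$, where $F\ge0$ has compact support. The last term in (4.8) is nonnegative, so $\Psi x\ge\Phi_0x$ by (3.5). Take $F=\eta^{-1}\mathbf 1_{(y,y+\eta)}f$ with $f\ge0$, and let $\eta\to0$. This gives

$$e^{-yG}(X,I)\ge e^{-yG_2}(S_1,I),$$

which contains both inequalities.

For $u=e^{-\epsilon y}v$ with $\epsilon>0$, we have $(L+\epsilon)u=e^{-\epsilon y}(Kv+2\epsilon P_2v)\ge0$. Therefore $v_2=\Phi_\epsilon\Lambda_\epsilon u\ge\Phi_\epsilon(0,v_1)$. Letting $\epsilon\to0$ gives $S_1v_1\le v_2$. □

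For the rest of this section, $E=L^1(\Omega,\mu)$ with $\mu$ $\sigma$-finite, and $E_i=L^1(\Omega_i,\mu)$. An operator is *substochastic* if it is a positive contraction. It is *stochastic* if it also preserves integrals. We call $K$ a *regular $M$-operator* if $e^{-tK}$ is a strongly continuous substochastic semigroup. By Theorems 4.1 and 5.1, every regular $M$-operator has a factorization (4.1) in which $S_1,S_2$ are substochastic and $G_1,G_2$ are regular $M$-operators.

*Remark* 5.1. Let $N$ be a regular $M$-matrix, with $Nv\ge0$ and $v>0$. Then $K=N^T$ is a regular $M$-operator for the norm $\sum_i v_i|f_i|$. In this case Theorem 5.1 and (4.7) give Theorem 1.1 for $N$.

The hypotheses of the next result hold for every nonsingular $M$-matrix. We do not assume here that $K$ is accretive.

COROLLARY 5.2. *Let $-K$ generate a positive strongly continuous semigroup on $L^1(\mu)$ with $\|e^{-tK}\|\le e^{ct}$ for some $c\ge0$. Assume that $K$ has a bounded inverse $K^{-1}\ge0$. Then there is a bounded weight $w\ge1$ such that the conclusions of Theorems* 4.1, 4.3, *and* 5.1 *hold in $L^1(w\mu)$.*

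*Proof.* Put $w=1+(c+1)(K^{-1})^*1$ and $\epsilon=1/\|w\|_\infty$. For $0\le g\in\operatorname{dom}K$, the growth bound gives $\int Kg\,d\mu\ge-c\int g\,d\mu$. Hence

$$\int wKg\,d\mu\ge\int g\,d\mu\ge\epsilon\int wg\,d\mu.$$

Applying this to $e^{-tK}g$ shows that $e^{\epsilon t}\int we^{-tK}g\,d\mu$ is nonincreasing. By density and positivity, $K-\epsilon$ is m-accretive on $L^1(w\mu)$. □

We turn to the counterpart of an irreducible singular $M$-matrix. For such a matrix, let $u$ and $v$ be positive left and right null vectors, and let $\mu$ have the weights $u$. The hypotheses below then hold, and $\delta$ is the quantity $u_1^Tv_1-u_2^Tv_2$ used in [7, Theorems 4.7 and 4.8].

THEOREM 5.3. *Let $e^{-tK}$ be a strongly continuous stochastic semigroup on $L^1(\mu)$. Assume that $Kv=0$ for some $v\in\operatorname{dom}K$ with $v>0$ a.e. Assume also that the semigroup is ergodic, in the sense that $\ker K^*$ consists of the constants. Put $\delta=\|v_1\|-\|v_2\|$.*

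(1) *If $\delta=0$, then $S_1$ and $S_2$ are stochastic, $S_1v_1=v_2$, and $S_2v_2=v_1$.*

(2) *If $\delta>0$, then $S_1v_1=v_2$, the operator $S_1$ is not stochastic, and $e^{-yG_2}\to0$ strongly as $y\to\infty$.*

(3) *If $\delta<0$, then $S_1$ and $e^{-yG_2}$ are stochastic, and $v_2-S_1v_1$ is a nonnegative null vector of $G_2$ with norm $|\delta|$. Moreover, $(S_1,G_2)$ is the only solution with a bounded semigroup.*

*The statements for $(S_2,G_1)$ are obtained by interchanging the indices and replacing $\delta$ by $-\delta$.*

*Proof.* For $f\ge0$, the number $\int W(y)f\,d\mu=\|W(y)f\|$ is nonincreasing in $y$, by (4.6). Thus

$$\ell(f)=\lim_{y\to\infty}\int W(y)f\,d\mu$$

defines a bounded functional on $E$. For $g\in\operatorname{dom}K$, equations (1.6) and (4.6) give $\frac d{dy}W(y)Jg=W(y)Kg$. The bounded function $\int W(y)Jg\,d\mu$ therefore has a derivative tending to $\ell(Kg)$, which forces $\ell(Kg)=0$. By ergodicity, $\ell(f)=c\int f\,d\mu$ for a constant $c$.

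Since $W(y+t)=W(y)W(t)$, we have $c\int f\,d\mu=c\int W(t)f\,d\mu$. There are thus two possibilities. If $c=0$, then $e^{-yG_2}\to0$ strongly. If $c\ne0$, then every $W(t)$ is stochastic, and so are $S_1$ and $e^{-yG_2}$.

Put $z=v_2-S_1v_1$. We have $z\ge0$ by Theorem 5.1, and $G_2z=0$ by (1.6). If $z\ne0$, then $e^{-yG_2}z=z$ shows that $c\ne0$. In that case $S_1$ is stochastic and $\|z\|=-\delta$, so $\delta<0$. If $z=0$, then $\|v_2\|=\|S_1v_1\|\le\|v_1\|$, so $\delta\ge0$. Hence $z\ne0$ exactly when $\delta<0$.

If $\delta=0$, then $\int(1-S_1^*1)v_1\,d\mu=0$. Since $S_1^*1\le1$ and $v_1>0$ on $\Omega_1$, the operator $S_1$ is stochastic. Together with the dual statement this proves (1). If $\delta>0$, then $\|S_1v_1\|<\|v_1\|$, so $S_1$ is not stochastic and $c=0$. This proves (2).

It remains to prove uniqueness in (3). Let $x=(F,0)$ with $F\ge0$. Since $W(y)$ is stochastic, (4.5) gives $\|\Phi_0x\|=\|x\|$. By (3.5) and (3.6), $\Gamma_\theta^Nx\to0$. The range of $\Gamma_\theta$ lies in the linear span of such $x$, so $\Gamma_\theta^N\to0$ strongly. For any solution with a bounded semigroup, (4.8) now gives $\Psi=\Phi_0$. □

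## 6. Examples.

We first describe some operators to which the theory applies, and then show where it stops.

*Example* 6.1. Every standard transition function on a countable set defines a strongly continuous substochastic semigroup on $\ell^1$. Theorems 4.1 and 5.1 therefore apply to all such chains and all partitions of the states. The chain may be reducible or explosive, and it may have instantaneous states. The theorems also apply to $K=-\Delta$ on $L^1(\mathbb R^d)$, with an arbitrary measurable set $\Omega_1$.

For a finite time-inhomogeneous chain with locally integrable rates and transition matrices $P(r,s)$, put

$$(e^{-tK}f)(s)=\mathbf 1_{\{s>t\}}P(s-t,s)^Tf(s-t),\qquad f\in L^1(\mathbb R_+;\ell^1).$$

This is again a strongly continuous substochastic semigroup. Thus (4.7) gives an $L^\infty$ version of the factorization in [4] without continuity or boundedness of the rates. We do not claim the additional $C^1$ regularity proved in [4] under those assumptions.

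*Remark* 6.1. Speeds other than $\pm1$ can be included. Let $K$ be a regular $M$-operator, and let $\nu$ be real and measurable, with $|\nu|$ bounded above and away from zero. By Theorem 1.2, $K+\lambda|\nu|$ has a positive inverse for $\lambda>0$. For $f\ge0$, the function $g=(K+\lambda|\nu|)^{-1}|\nu|f$ satisfies $\lambda\int|\nu|g\,d\mu\le\int|\nu|f\,d\mu$, because $\int Kg\,d\mu\ge0$. By the Hille-Yosida theorem, $|\nu|^{-1}K$ is a regular $M$-operator on $L^1(|\nu|\mu)$. With $\Omega_1=\{\nu>0\}$ we obtain a factorization of $\nu^{-1}K$.

For a nonsingular $M$-matrix, $T$ is invertible [7, Theorem 4.2]. The next example shows that Theorem 4.3 cannot be strengthened in this way. A similar loss of surjectivity is noted in [4, Remark 3.4].

*Example* 6.2. Let $E_1=E_2=\ell^1$, and let $K$ be the direct sum of the matrices

$$\begin{pmatrix}k+1&-k\\-k&k+1\end{pmatrix},\qquad k=1,2,\dots.$$

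Then $K-1$ is m-accretive. Solving the scalar equations and using Theorem 4.3, we get

$$S_1=S_2=\operatorname{diag}\Bigl(\frac{k+1-\sqrt{2k+1}}k\Bigr),\qquad G_1=G_2=\operatorname{diag}\bigl(\sqrt{2k+1}\bigr).$$

The diagonal entries of $S_1$ tend to $1$, so $T$ is not bounded below.

For matrices with $\delta=0$, both factors are singular [7, Theorem 4.7]. This can also fail for operators.

*Example* 6.3. Let $K=d/ds$ on $L^1(-1,1)$ with periodic boundary conditions, and let $\Omega_1=(-1,0)$ and $\Omega_2=(0,1)$. Theorem 5.3 applies with $v=1$ and $\delta=0$. Put $(Xf)(s)=f(-s)$, and let $G=d/ds$ on $\{h\in W^{1,1}(0,1):h(0)=0\}$. Since

$$\frac d{ds}\bigl(g(s)-g(-s)\bigr)=g'(s)+g'(-s),$$

the pair $(X,G)$ is a nonnegative solution. Its semigroup is the right shift on $(0,1)$, which vanishes for $y\ge1$. By Theorem 5.1, $e^{-yG_2}=0$ for $y\ge1$. Thus $G_2$ has empty spectrum.

Finally, we show that the choice of the norm (1.5) is essential for existence.

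PROPOSITION 6.1. *Let $1<p<\infty$ and $K=d/ds$ on $L^p(\mathbb R)$, so that $e^{-tK}$ is a positive group of isometries. There is a partition $\Omega_1,\Omega_2$ of $\mathbb R$ such that* (1.6), *with $E_i=L^p(\Omega_i)$, has no solution.*

*Proof.* Assign signs to the intervals $[j,j+1)$, $j\in\mathbb Z$, so that for every $N$ there is a block of $N$ pairs $(+,-)$ followed by three minus signs. Let $\Omega_1$ be the union of the intervals with sign $+$. Then $J$ is multiplication by the resulting sign function $J(s)$. Suppose that $(X,G)$ is a solution, and put

$$M=\sup_{0\le y\le3}\|e^{-yG}(X,I)\|.$$

Fix a nonzero $\beta\in C_c^\infty(-1,1)$. Given $N$, let the corresponding block begin at $a$, and put $b=a+2N$ and $\phi(s)=1+\int_a^sJ(t)\,dt$. Then $1\le\phi\le2$ on $[a,b]$, and $\phi(b+t)=1-t$ for $0\le t\le3$. Let $\chi$ be the continuous function that vanishes outside $[a,b+3]$, equals $1$ on $[b,b+2]$, and is linear on $[a,b]$ and on $[b+2,b+3]$. For $y\ge0$ define

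$$u(y)(s)=\chi(s)\beta(y-\phi(s)).$$

This function belongs to $\mathcal D(\mathbb R_+)$ and vanishes for $y\ge3$. Its value at $y=0$ is a translate of $\beta$ supported in $(b,b+2)\subset\Omega_2$. Hence $u_1(0)=0$ and $\|u_2(0)\|_p=\|\beta\|_p$.

Since $\phi'=J$, we have $(Lu)(y)=\chi'\beta(y-\phi)$. This vanishes on $[b+2,b+3]$, where $y-\phi\ge1$. On $[a,b]$ we have $\chi'=1/(2N)$, so

$$\|(Lu)(y)\|_p\le(2N)^{1/p-1}\|\beta\|_\infty.$$

Lemma 4.2(1), whose proof does not use (1.5), now gives

$$\|\beta\|_p\le3M(2N)^{1/p-1}\|\beta\|_\infty.$$

This is false for large $N$. □
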